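# Exact Semidefinite Liftings for Satisfiability: Strongly Exponential Lower Bounds and a Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite lifting represents each truth assignment by a positive semidefinite matrix, and relaxes a formula clause by clause. It is exact for a class of formulas if every unsatisfiable member gives an infeasible relaxation. Anjos constructed liftings of linear order that are exact for bounded-degree Tseitin instances. We prove that exactness for 3-SAT on $\nu$ variables requires matrices of order $2^{\Omega(\nu)}$, with no assumption on the coefficients or on the margin of infeasibility. The bound holds even for liftings tailored to the formulas on a given list of $O(\nu)$ clause scopes, either an explicit list or a random list of sufficiently large constant density. We also construct formulas for which the same bound holds when the lifting depends on the entire formula, provided that it is a moment matrix indexed by products of univariate functions. Finally, for every finite constraint language, the least order of a lifting exact for all instances on $\nu$ variables is polynomial if the language has bounded width, and $2^{\Theta(\nu)}$ otherwise.

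Keywords: *satisfiability, semidefinite programming, partial liftings, sums of squares, constraint satisfaction*

## 1. Introduction

This paper studies how large a semidefinite programming (SDP) relaxation must be in order to decide satisfiability (SAT).

De Klerk, van Maaren and Warners [8] showed that a small SDP relaxation refutes the pigeonhole formulas. The Lasserre hierarchy [14] refutes every unsatisfiable formula, but needs exponentially large matrices for the Tseitin instances on expanders [11]. Anjos [2] obtained a much smaller relaxation for these instances by using a *partial* lifting, whose rows are indexed by a few monomials of high degree chosen from the structure of the instance. A well-chosen lifting can therefore be exponentially better than the hierarchy. It is natural to ask whether some choice of lifting, perhaps using functions other than monomials, achieves a similar saving for all of 3-SAT.

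One line of research bounds the size of SDP formulations of *optimization* problems. It began with Lee, Raghavendra and Steurer [15], and exponential bounds have recently been obtained [13, 18, 26]. For Max-3-SAT, a bound of this kind produces an unsatisfiable formula whose relaxed value is close to 1. This does not answer our question, because any value below 1 proves unsatisfiability, however small the difference.

A second line concerns exact feasibility in restricted models. Thapper and Živný [24] and Atserias and Ochremiak [3] proved that constraint languages without bounded width need linearly many Lasserre levels. Sokolov [23] proved exponential bounds on the number of $\pm1$ monomials in sum-of-squares refutations. The problem of arbitrarily small margins in general linear programs was raised by de Oliveira Oliveira and Pudlák [17] and by Hrubeš [12]. Sheshadri [22] treats circuits of linear programs in which the bit length of the data is charged.

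We allow arbitrary real data and arbitrary margins. Our contribution has three parts.

1. **Liftings that depend on the structure.** There is an explicit list of $O(\nu)$ scopes for which any lifting exact under all choices of signs has order $2^{\Omega(\nu)}$. For almost every list of $\Delta\nu$ triples, with $\Delta$ a large constant, the same bound holds for liftings exact on all formulas whose scopes come from the list (Theorem 5).
2. **Liftings that depend on the whole formula.** There are explicit 3-CNF formulas with $O(\nu)$ clauses that no moment matrix indexed by $2^{o(\nu)}$ products of univariate functions can refute (Theorem 6). The index set may mix $\pm1$ monomials, $0/1$ monomials and characters to any modulus.
3. **A dichotomy.** For a finite constraint language, the least order of a single lifting exact for all instances on $\nu$ variables is either polynomial or $2^{\Theta(\nu)}$, according to whether the language has bounded width (Theorem 7).

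These lower bounds are optimal up to the constant in the exponent. They all follow from one result about matrices (Theorem 3). After a random selection of a small constant fraction of the variables, a lifting of sufficiently small exponential order yields a matrix polynomial that is *exactly* a sum of squares of low degree, and that inherits its linear relations.

Section 2 recalls earlier results, and Section 3 defines the relaxations. Section 4 describes the hard instances. Section 5 proves the matrix theorem, and Section 6 derives the lower bounds. Section 7 discusses limitations and open questions.

We write 1 for TRUE and $-1$ for FALSE, and $x_T=\prod_{i\in T}x_i$. The *scope* of a constraint is its set of variables. Expectations are uniform, and degree means multilinear degree on the cube. A matrix function is *$d$-sos* if it equals $P(x)^\top P(x)$ on the cube for a matrix polynomial $P$ of degree at most $d$. Sums and principal submatrices of $d$-sos functions are $d$-sos. The Frobenius norm is $\|\cdot\|_F$, and aff denotes affine hull.

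## 2. Previous SDP-Based Relaxations and Their Limits

The relaxation in [2] linearizes the matrix $(x_Tx_{T'})$, where $T$ and $T'$ range over the subsets of the clause scopes and the sets obtained by repeatedly pairing scopes and taking symmetric differences. For bounded clause length, its order is linear in the number of clauses.

**Theorem 1.** [2] *For every choice of pairings, this relaxation of a Tseitin instance is infeasible exactly when the instance is unsatisfiable.*

The limits of the full hierarchy are expressed by pseudo-expectations. Let $F$ be a set of constraints on $\{\pm1\}^n$, and let $v_C$ be the indicator that $C$ is violated. A *pseudo-expectation of level $d$* for $F$ is a linear functional $\Lambda$ on real functions such that

$$\Lambda(1)=1,\qquad \Lambda(P^2)\ge0\quad(\deg P\le d),\qquad \Lambda(v_CP)=0\quad(C\in F,\ \deg P\le 2d).$$

**Theorem 2.** [11, 20] *For every positive integer $\Delta_0$ there is $\alpha>0$ such that $\Delta_0n$ independent uniform 3-clauses on $n$ variables have a pseudo-expectation of level $\alpha n$ with probability tending to 1.*

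The closest general result is that of Kothari and Lin [13]. For fixed small $\delta>0$, it gives the size bound $\exp(\Omega(\nu/\log^2\nu))$ for SDP formulations of Max-3-SAT that certify value at most $1-\delta$ whenever the true value is at most $7/8+\delta$. Theorem 5(b) below gives $2^{\Omega(\nu)}$ when the relaxation is only required to be infeasible on such formulas.

## 3. The General Semidefinite Relaxation

Let $D$ be a finite domain, with $D=\{\pm1\}$ for SAT. A *lifting of order $r$* is any map $Z$ from $D^\nu$ to real positive semidefinite $r\times r$ matrices. Its relaxation of a set $\Phi$ of constraints is

$$R(Z,\Phi):\qquad\begin{array}{ll}\text{find}&X\succeq0\\ \text{s.t.}&X\in\operatorname{aff}\{Z(y): y\text{ satisfies }C\}\quad\text{for every }C\in\Phi.\end{array}$$

If $y$ satisfies $\Phi$, then $Z(y)$ is feasible. The lifting is *exact* for a class of instances if $R(Z,\Phi)$ is infeasible for every unsatisfiable $\Phi$ in the class.

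The definition imposes *all* linear equations valid for a constraint, at no cost. Inequalities can be included as well. If an affine matrix inequality $L_C(Z(y))\succeq0$ holds whenever $y$ satisfies $C$, append a diagonal block equal to $L_C(Z(y))$ for these $y$, and to zero otherwise. The order then counts the total size of all inequalities.

**Example 1.** Real functions $f=(f_1,\dots,f_r)^\top$ define the *moment lifting* $Z=ff^\top$. With the monomials of [2], every equation of the relaxation in Theorem 1 is imposed by $R(Z,\Phi)$. Hence feasibility of $R(Z,\Phi)$ implies feasibility of that relaxation.

If $f$ may depend on all of $\Phi$, some restriction on $f$ is necessary. Indeed, let $f_j$ indicate that the first $j$ clauses hold, for $0\le j\le|\Phi|$. Clause $j$ forces $f_j=f_{j-1}$, and these equations refute any unsatisfiable $\Phi$.

The following lemma is immediate from inclusion of affine hulls.

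**Lemma 1.** *Let $\iota$ map assignments for $\Phi$ to assignments for $\Psi$. Suppose that for each $C'\in\Psi$ there is $C\in\Phi$ such that $\iota(y)$ satisfies $C'$ whenever $y$ satisfies $C$. If $R(Z\circ\iota,\Phi)$ is feasible, then so is $R(Z,\Psi)$.* ∎

## 4. Definition of the Hard Instances

Arrange $nN$ Boolean variables $y_{i,a}$ in $n$ blocks of size $N$. A *selection* is a vector $s\in[N]^n$. Write

$$y_s=(y_{1,s_1},\dots,y_{n,s_n}),\qquad y_{s,T}=\prod_{i\in T}y_{i,s_i}.$$

Given constraints $F$ on $x\in\{\pm1\}^n$ and signs $b\in\{\pm1\}^n$, the *copy* $F_{s,b}$ is obtained by substituting $x_i=b_iy_{i,s_i}$. This is the pattern construction of [21].

We use Tseitin instances modulo a prime $p$. Let $G=(V,E)$ be a cubic graph in which at least $\eta|U|$ edges leave each set $U$ with $|U|\le|V|/2$. For an absolute $\eta>0$, such graphs can be constructed in polynomial time for all large even $|V|$ [1]. Orient the edges, choose $t\in\mathbb Z_p^V$ with $\sum_vt_v\ne0$, and impose

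$$\sum_{e\text{ leaving }v}u_e-\sum_{e\text{ entering }v}u_e=t_v\pmod p\qquad(v\in V).$$

Let $u_e$ be the number of true variables among $p-1$ Boolean variables belonging to $e$. This gives a system $F^{(p)}$ on $n=(p-1)|E|$ Boolean variables.

Reading TRUE and FALSE as $1,0\in\mathbb Z_p$, each constraint of a copy is a linear equation in $3(p-1)$ distinct variables with coefficients $\pm1$. Adding the equations shows that no copy has a solution, even over $\mathbb Z_p$. For fixed $p$ and $N$, the set $\mathcal E_p$ of all equations occurring in copies has size $O(n)$. For $p=2$, each copy is an ordinary Tseitin instance, with four 3-clauses per equation.

The next lemma is known, and we include the argument of [11, 20] for completeness.

**Lemma 2.** *For every prime $p$ there is $\alpha>0$ such that $F^{(p)}$ has a pseudo-expectation of level $\alpha n$ when $n$ is large.*

**Proof:** Let $w=\eta|V|/8$, $\zeta=e^{2\pi i/p}$ and $\chi_a(u)=\zeta^{\langle a,u\rangle}$. For $\phi\in\mathbb Z_p^V$, let $\partial\phi(e)=\phi(\text{tail }e)-\phi(\text{head }e)$.

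Suppose that $\partial\phi$ has support at most $w$. By expansion, the level sets of $\phi$ of size at most $|V|/2$ contain at most $2w/\eta=|V|/4$ vertices in total. Hence a unique shift of $\phi$ by a constant vanishes on at least $3|V|/4$ vertices. Call this shift *normalized*.

Put $L(\chi_a)=\zeta^{\langle\phi,t\rangle}$ if $a=\partial\phi$ has support at most $w$ and $\phi$ is normalized. Put $L(\chi_a)=0$ for all other $a$. The functional $L$ is real on real functions, and $L(1)=1$.

If $a$, $a'$ and $a+a'$ all lie in the image of $\partial$ and have support at most $w$, then $L(\chi_{a+a'})=L(\chi_a)L(\chi_{a'})$. Indeed, the sum of the two normalized potentials vanishes on at least half the vertices, so it is also normalized.

Let $2d+3\le w$. The matrix $(L(\chi_{a-a'}))$, over vectors with support at most $d$, splits into blocks along the cosets of the image of $\partial$. Within a block containing $a_0$, its entries are $L(\chi_{a-a_0})\overline{L(\chi_{a'-a_0})}$. It is therefore positive semidefinite.

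The indicator of the equation at $v$ is $p^{-1}\sum_j\zeta^{-jt_v}\chi_{j\partial1_v}$. Multiplying $\chi_a$ by this indicator leaves $L(\chi_a)$ unchanged when $a$ has support at most $2d$.

Finally, encode $u_e\in\{0,\dots,p-1\}$ by making its first $u_e$ Boolean variables true. A polynomial of degree $j$ pulls back to a combination of characters with support at most $j$. Composing $L$ with this pullback gives a pseudo-expectation of level $d=\Omega(n)$. ∎

## 5. Proof of the Exact Reduction to Low Degree

Let $B_y$ be positive semidefinite matrices. We seek a low-degree sum of squares $S(x)$ in the span of those $B_y$ with $y_s=x$. The conditional average of $B_y$ is close to such a function, but an additive error cannot be repaired in nearly singular directions.

We therefore select variables twice. The first selection, in Lemmas 3–6, writes the matrices as $Q^\top JQ$, with $Q$ of low degree and $J$ well conditioned at almost all points. The second, in Lemmas 7 and 8, is applied to the middle factor, where small errors can be absorbed.

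A space of functions $Y\to\mathbb R^r$ on a finite set is *$R$-flat* if all its members satisfy $\max_y|f(y)|^2\le R\,\mathbb E|f|^2$. The first lemma is a variant of Forster's rescaling [9].

**Lemma 3.** *Let $\mathcal V$ be a $d$-dimensional space of functions $Y\to\mathbb R^r$ with no common zero. There is $\omega:Y\to[0,\infty)$, not identically zero, such that $\omega\mathcal V$ is $d$-flat.*

**Proof:** In a basis of $\mathcal V$, let $G_y\ne0$ be the matrix of the form $f\mapsto|f(y)|^2$. For $w\ge0$ with $\mathbb Ew=1$, put $\Sigma(w)=\mathbb E\,w_yG_y$. Fix $\delta>0$, and let

$$t_y(w)=\operatorname{tr}\big(G_y(\Sigma(w)+\delta I)^{-1}\big)>0.$$

By Brouwer's theorem, the map $w\mapsto t(w)^{-1}/\mathbb E[t(w)^{-1}]$ has a fixed point. At this point $w_yt_y$ is independent of $y$, so it equals its mean $\operatorname{tr}(\Sigma(\Sigma+\delta I)^{-1})\le d$. Thus $w_yG_y\preceq d(\Sigma(w)+\delta I)$ for all $y$. Take a limit point $w$ as $\delta\to0$, and put $\omega=\sqrt w$. ∎

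The next lemma is an entropy bound of the kind used for quantum random access codes [16].

**Lemma 4.** *Let $\mathcal W$ be an $R$-flat space on a cube, with $R\ge1$. Let $K_j:\mathcal W\to\mathcal W$ be multiplication by the coordinate $y_j$ followed by orthogonal projection. Then*

$$\sum_j\operatorname{tr}K_j^2\le2\ln R\cdot\dim\mathcal W.$$

**Proof:** Choose a basis orthonormal for the uniform measure, and let $\rho_y$ be the Gram matrix of its values at $y$. Then $0\preceq\rho_y\preceq RI$, $\mathbb E\rho_y=I$ and $K_j=\mathbb E\,y_j\rho_y$. Put

$$H_y=\sum_j(y_jK_j-\log\cosh K_j).$$

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ for fixed symmetric $H$ and random symmetric $X$ [25, Corollary 3.3]. Applying it once for each coordinate yields $\mathbb E\operatorname{tr}e^{H_y}\le\dim\mathcal W$.

Klein's inequality states that $\operatorname{tr}\rho H\le\operatorname{tr}\rho\log\rho-\operatorname{tr}\rho+\operatorname{tr}e^H$. Averaging it gives

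$$\sum_j\operatorname{tr}(K_j^2-\log\cosh K_j)\le\ln R\cdot\dim\mathcal W.$$

Now use $\log\cosh t\le t^2/2$. ∎

In Lemmas 5 and 6 we use the norm $\|f\|^2=\sum_y|f(y)|^2$.

**Lemma 5.** *Let $\mathcal V$ be $R$-flat on $\{\pm1\}^{[m]\times[M]}$, with $R\ge1$. Fix $\tau\in(0,1)$ and $z\in\{\pm1\}^m$. For all but a fraction*

$$\dim\mathcal V\cdot\left(\frac{2e\ln R}{\tau^2Mm}\right)^m$$

*of the selections $s$, every $f$ supported on $\{y:y_s=z\}$ satisfies*

$$\operatorname{dist}(f,\mathcal V)^2\ge\left(\frac{1-\tau}2\right)^m\|f\|^2.$$

**Proof:** Generate $s$ in $m$ steps. At each step choose a uniform unused block $i$ and a uniform $s_i$, and fix $y_{i,s_i}=z_i$. The final selection is uniform.

Let $Y_j$ be the subcube after $j$ steps. We construct spaces $\mathcal W_j$, supported and $R$-flat on $Y_j$, such that

$$\operatorname{dist}(f,\mathcal V)^2\ge\left(\frac{1-\tau}2\right)^j\operatorname{dist}(f,\mathcal W_j)^2\quad\text{for }f\text{ supported on }Y_j.\tag{1}$$

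Start with $\mathcal W_0=\mathcal V$. At the next step let $\Pi$ be multiplication by $(1+z_iy_{i,s_i})/2$. Let $e_k$ be an orthonormal eigenbasis of $z_iK_{i,s_i}$ on $\mathcal W_j$, with eigenvalues $\lambda_k\in[-1,1]$. The functions $\Pi e_k$ are orthogonal, with squared norms $(1+\lambda_k)/2$. Define

$$\mathcal W_{j+1}=\operatorname{span}\{\Pi e_k:\lambda_k>\tau\}.$$

A combination of these $e_k$ keeps at least half of its squared norm on $Y_{j+1}$, which is half of $Y_j$. Hence $\mathcal W_{j+1}$ is $R$-flat on $Y_{j+1}$.

For $f$ supported on $Y_{j+1}$, write $f=f_1+f_2$ with $f_1\in\mathcal W_{j+1}$ and $f_2\perp\mathcal W_{j+1}$. The projection of $f$ on $\mathcal W_j$ has squared norm

$$\sum_k\langle f,\Pi e_k\rangle^2\le\|f_1\|^2+\tfrac{1+\tau}2\|f_2\|^2.$$

Thus $\operatorname{dist}(f,\mathcal W_j)^2\ge\frac{1-\tau}2\|f_2\|^2$, and (1) is maintained.

We have $\dim\mathcal W_{j+1}\le\tau^{-2}\operatorname{tr}K_{i,s_i}^2$, and the step has $(m-j)M$ equally likely choices. By Lemma 4, conditionally on the earlier steps,

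$$\mathbb E\dim\mathcal W_{j+1}\le\frac{2\ln R}{\tau^2M(m-j)}\dim\mathcal W_j.$$

Multiply these bounds and use $m!\ge(m/e)^m$. The probability that $\mathcal W_m\ne\{0\}$ is then at most the stated fraction. When $\mathcal W_m=\{0\}$, inequality (1) is the conclusion. ∎

The next proof, and that of Lemma 8, multiply by $y_{s,[m]}$ to turn high degree into low dimension. This device comes from the rank method for monotone span programs; see Pitassi and Robere [19].

**Lemma 6.** *For all $\varepsilon,\tau\in(0,1/2)$ there is $M$ with the following property. Let $B_y$, $y\in\{\pm1\}^{[m]\times[M]}$, be nonzero positive semidefinite matrices of order $r\le2^m$. For at least $9/10$ of the selections $s$, there exist*

- *nonnegative combinations $B'(z)$ of $\{B_y:y_s=z\}$, not all zero,*
- *a $q\times r$ matrix polynomial $Q(z)$ of degree at most $\varepsilon m$, with $q\le r\binom m{\le\varepsilon m}$, and*
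- *a function $h\ge0$ with $\mathbb Eh=q$,*

*such that, for every $z\in\{\pm1\}^m$,*

$$(1-\tau)^mB'(z)\preceq Q(z)^\top Q(z)\preceq h(z)B'(z).\tag{2}$$

**Proof:** Let $\mathcal V_0$ be spanned by the functions $y\mapsto y_{s,T}B_y^{1/2}v$, over all $s$, all $v\in\mathbb R^r$ and all $|T|<(1-\varepsilon)m$. It has no common zero, and its dimension is at most $(4M)^mM^{-\varepsilon m}$. Lemma 3 gives $\omega$ such that $\mathcal V=\omega\mathcal V_0$ is $(4M)^m$-flat.

By a union bound, the conclusion of Lemma 5 holds for all $z$ except with probability

$$\left(\frac{16e\ln(4M)}{\tau^2M^\varepsilon}\right)^m.$$

This is at most $1/10$ for large $M$. Fix a selection $s$ outside the exceptional set.

Put $u_v(y)=\omega(y)B_y^{1/2}v$. Let $\mathcal M$ be spanned by all $y_{s,T}u_v$, and let $\mathcal H$ be spanned by those with $|T|>\varepsilon m$. Multiplication by $y_{s,[m]}$ is an isometry that preserves supports and maps $\mathcal H$ into $\mathcal V$. Hence the conclusion of Lemma 5 also holds with $\mathcal H$ in place of $\mathcal V$.

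Let $\gamma_1,\dots,\gamma_q$ be an orthonormal basis of $\mathcal M\cap\mathcal H^\perp$. Then $q\le r\binom m{\le\varepsilon m}$. Let $\Pi_z=2^{-m}\sum_Tz_Ty_{s,T}$ be the indicator of $y_s=z$, and define

$$B'(z)=\sum_{y_s=z}\omega(y)^2B_y,\qquad Q(z)v=2^{m/2}\big(\langle\gamma_k,\Pi_zu_v\rangle\big)_{k\le q},\qquad h(z)=2^m\sum_k\|\Pi_z\gamma_k\|^2.$$

Since $\gamma_k\perp\mathcal H$, the polynomial $Q$ has degree at most $\varepsilon m$. Also $\mathbb Eh=q$, and $B'$ is not identically zero. As $\Pi_zu_v\in\mathcal M$, we have

$$v^\top B'(z)v=\|\Pi_zu_v\|^2,\qquad|Q(z)v|^2=2^m\operatorname{dist}(\Pi_zu_v,\mathcal H)^2.$$

The distance bound gives the left side of (2). The Cauchy–Schwarz inequality for $\langle\Pi_z\gamma_k,\Pi_zu_v\rangle$ gives the right side. ∎

In the next two lemmas, $n\ge4$ and $0\le k\le n$. The function $A$ maps $\{\pm1\}^{[n]\times[L]}$ to positive semidefinite matrices of order $r$, with $\|A(z)\|_F\le a$ everywhere. We write $A_s(x)=\mathbb E[A(z)\mid z_s=x]$.

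Lemma 7 is an approximate statement of the kind underlying [13, 15]. We give a direct proof that allows constant block size.

**Lemma 7.** *For at least $9/10$ of the selections $s$, there is a $k$-sos function $A^*$ with $\|A_s(x)-A^*(x)\|_F\le4^naL^{-k/4}$ for all $x$.*

**Proof:** First consider a single block, and put $\theta=L^{1/4}$. For $j\in[L]$, the conditional averages given $z_j=\pm1$ are $A_\pm=\hat A_\emptyset\pm\hat A_j$, in terms of Fourier coefficients. Define

$$P_0=\tfrac12(A_+^{1/2}+A_-^{1/2}),\qquad P_1=\tfrac12(A_+^{1/2}-A_-^{1/2}),\qquad\Gamma_j=[P_0\ \ \theta P_1]^\top[P_0\ \ \theta P_1].$$

Then

$$A_\pm=[I\ \ \pm\theta^{-1}I]\,\Gamma_j\,[I\ \ \pm\theta^{-1}I]^\top.\tag{3}$$

Since $P_0^2+P_1^2=\hat A_\emptyset$, we have $\|P_0^2\|_F\le\|\hat A_\emptyset\|_F$.

Next use an eigenbasis of $P_1$, with eigenvalues $\lambda_i$. As $P_0\pm P_1\succeq0$, we have $(P_0)_{ii}\ge|\lambda_i|$. The $i$th diagonal entry of $\hat A_j=P_0P_1+P_1P_0$ thus has absolute value at least $2\lambda_i^2$, so $\|P_1^2\|_F\le\frac12\|\hat A_j\|_F$. Therefore

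$$\|\Gamma_j\|_F^2=\|P_0^2+\theta^2P_1^2\|_F^2\le2\|\hat A_\emptyset\|_F^2+\tfrac L2\|\hat A_j\|_F^2.$$

Parseval's identity gives $\mathbb E_j\|\Gamma_j\|_F^2\le2\,\mathbb E\|A\|_F^2$.

Now apply this operation to the first block, for each value of the other blocks. Apply it to the second block of the resulting matrix function, and continue through all blocks. The outer factors in (3) do not depend on later blocks, so they commute with the later averages. We obtain $\Gamma\succeq0$, depending on $s$, with blocks $\Gamma_{T,T'}$ satisfying

$$A_s(x)=\sum_{T,T'\subseteq[n]}\theta^{-|T|-|T'|}x_Tx_{T'}\Gamma_{T,T'},\qquad\mathbb E_s\|\Gamma\|_F^2\le2^na^2.$$

By Markov's inequality, $\|\Gamma\|_F\le2^na$ for at least $9/10$ of the selections. The terms with $|T|,|T'|\le k$ form a $k$-sos function $A^*$. By Cauchy–Schwarz, the other terms have total norm at most $\theta^{-k}2^n\|\Gamma\|_F$. ∎

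**Lemma 8.** *For at least $9/10$ of the selections $s$, there is a real function $\beta$ such that $\mathbb E[\beta A\mid z_s=x]$ has degree at most $k$ in $x$, and is everywhere within $4^nraL^{-k/2}$ of $A_s(x)$ in Frobenius norm.*

**Proof:** Use the inner product $\mathbb E[fg]$. Let $\mathcal H_s$ be spanned by the functions $z_{s,T}A_{ij}(z)$ with $|T|>k$. Let $\mathcal V$ be spanned by those with $|T|<n-k$, over all $s$. Then $\dim\mathcal V\le r^22^nL^{n-k}$ and $z_{s,[n]}\mathcal H_s\subseteq\mathcal V$.

Let $\beta$ be the projection of 1 on $\mathcal H_s^\perp$. All Fourier coefficients of $\mathbb E[\beta A\mid z_s=x]$ above degree $k$ then vanish. Moreover,

$$\mathbb E(\beta-1)^2\le\|\operatorname{proj}_{\mathcal V}z_{s,[n]}\|^2.$$

The $L^n$ functions $z_{s,[n]}$ are orthonormal, so the right sides sum to at most $\dim\mathcal V$. Hence $\mathbb E(\beta-1)^2\le r^24^nL^{-k}$ for at least $9/10$ of the selections. Conditioning on $z_s=x$ increases this mean by a factor of at most $2^n$, and the error bound follows. ∎

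We can now prove the main technical result.

**Theorem 3.** *For every $\alpha\in(0,1]$ there is $N=N(\alpha)$ such that the following holds for all large $n$. Let $B_y$, $y\in\{\pm1\}^{[n]\times[N]}$, be nonzero positive semidefinite matrices of order at most $2^n$. For more than half of the selections $s$, there is an $\alpha n$-sos function $S$, not identically zero, with*

$$S(x)\in\operatorname{span}\{B_y:y_s=x\}\qquad\text{for every }x\in\{\pm1\}^n.$$

**Proof:** Let $k=\lfloor\alpha n/4\rfloor\ge\alpha n/8$. Choose $L$ with $L^{\alpha/32}\ge2^{17}$, so that $L^{-k/4}\le2^{-17n}$. Next choose $\varepsilon,\tau\in(0,1/2)$ with

$$\varepsilon L\le\alpha/2,\qquad LH_2(\varepsilon)\le1,\qquad(1-\tau)^{-L}\le2,$$

where $H_2$ is the binary entropy. Take $M$ from Lemma 6, and put $m=nL$ and $N=LM$. Then $\binom m{\le\varepsilon m}\le2^n$.

Divide every block into $L$ groups of size $M$. Choose $s'\in[M]^m$ uniformly, giving $z=y_{s'}$. Then choose $s''\in[L]^n$ uniformly, giving $x=z_{s''}$. The combined selection $s$ is uniform.

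*The first selection.* With probability at least $9/10$, Lemma 6 provides $B'$, $Q$ and $h$, with $q\le4^n$. Define a symmetric matrix $J(z)$ on the range of $Q(z)$ by

$$(Q(z)v)^\top J(z)(Q(z)v)=v^\top B'(z)v,$$

and extend it by the identity on the orthogonal complement. By (2), this is well defined and

$$B'=Q^\top JQ,\qquad\frac{I}{\max(1,h)}\preceq J\preceq2^nI.$$

Put $c=2^{-8n}$, and call $z$ *bad* if $h(z)>1/c$ and *good* otherwise. Bad points have probability at most $4^nc$. Given $z_{s''}=x$, they have probability at most $8^nc$.

*The second selection.* Let $\mu(z)$ be the vector of all monomials of degree at most $\varepsilon m$, and put

$$\tilde A=\mu\mu^\top\otimes J,\qquad A=\mu\mu^\top\otimes(J-c\,1_{\rm good}I).$$

Both are positive semidefinite, with order and Frobenius norm at most $8^n$, and

$$\tilde A=A+c\,\mu\mu^\top\otimes I-c\,1_{\rm bad}\,\mu\mu^\top\otimes I.\tag{4}$$

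Apply Lemma 7 to $A$ and Lemma 8 to $\tilde A$. With probability at least $8/10$ over $s''$, we obtain both $A^*$ and $\beta$, each with error at most $2^{-12n}$. The conditional average of the last term in (4) has operator norm at most $c\cdot8^nc\cdot2^n=2^{-12n}$.

Let a circle denote the principal submatrix belonging to the monomials that avoid the $n$ coordinates selected by $s''$. These monomials remain orthonormal given $z_{s''}=x$. Hence

$$H(x):=\mathbb E[\beta\tilde A^\circ\mid z_{s''}=x]=cI+A^*(x)^\circ+E(x),$$

where $E(x)$ is symmetric with operator norm at most $\delta=3\cdot2^{-12n}$.

*Absorbing the error.* The function $H$ has degree at most $k$, and $A^*$ has degree at most $2k$. Thus $E=\sum_{|T|\le2k}x_TE_T$, and each $E_T$ has operator norm at most $\delta$. The function

$$\delta I+x_TE_T=\Big(\frac{1+x_T}2\Big)^2(\delta I+E_T)+\Big(\frac{1-x_T}2\Big)^2(\delta I-E_T)$$

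is $2k$-sos. Since $2^n\delta\le c/2$, it follows that $H-\frac c2I$ is $2k$-sos.

*Conclusion.* Write $Q(z)=\sum_Uz_UQ_U(x)$, where $U$ ranges over the sets of at most $\varepsilon m$ unselected coordinates. Stack the $Q_U$ into a matrix $\hat Q(x)$ of degree at most $\varepsilon m$. When $z_{s''}=x$, we have $B'(z)=\hat Q(x)^\top\tilde A^\circ(z)\hat Q(x)$. Therefore

$$S(x):=\hat Q(x)^\top H(x)\hat Q(x)=\mathbb E[\beta B'\mid z_{s''}=x]$$

lies in the required span. It is $(\varepsilon m+2k)$-sos, and $\varepsilon m+2k\le\alpha n$. It is not identically zero, because $H\succeq\frac c2I$ and $B'\not\equiv0$ forces $\hat Q\not\equiv0$. The construction succeeds with probability at least $0.9\cdot0.8>1/2$. ∎

## 6. Proof of the Lower Bounds

**Theorem 4.** *Let $\alpha$, $N$ and $n$ be as in Theorem 3, and let $Z$ be a lifting of order less than $2^n$ on $\{\pm1\}^{[n]\times[N]}$. More than half of the selections $s$ have the following property. For every $F$ with a pseudo-expectation of level $\alpha n$, there are signs $b$ such that $R(Z,F_{s,b})$ is feasible.*

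**Proof:** Choose $t>\max_y\operatorname{tr}Z(y)$, and let $B_y=Z(y)\oplus(t-\operatorname{tr}Z(y))$. Take $s$ and $S$ from Theorem 3. Let $\Lambda$ be the pseudo-expectation, and put

$$X_b=\Lambda\big(S(b_1x_1,\dots,b_nx_n)\big),$$

entry by entry. Since $S$ is $\alpha n$-sos, $X_b\succeq0$. Also $\mathbb E_b\operatorname{tr}X_b=\mathbb E_x\operatorname{tr}S(x)>0$, so we may fix $b$ with $\operatorname{tr}X_b>0$.

Let $C\in F$, and let $\ell$ be a linear form vanishing on all $B_y$ such that $y$ satisfies the copy of $C$. The polynomial $P(x)=\ell(S(b_1x_1,\dots,b_nx_n))$ has degree at most $2\alpha n$ and vanishes wherever $C$ holds. Thus $P=v_CP$, and $\ell(X_b)=\Lambda(P)=0$. Hence $X_b$ lies in the span of these $B_y$.

Scale $X_b$ to have trace $t$. Every $B_y$ has trace $t$, so each of these linear combinations is then affine. The upper block of the scaled matrix is feasible for $R(Z,F_{s,b})$. ∎

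We first consider liftings built from the scopes. "Explicit" means constructible in polynomial time.

**Theorem 5.**

*(a) There is an explicit list of $O(\nu)$ scopes of size at most three on $\nu$ variables with the following property. Every lifting exact for all formulas obtained by placing one clause on each listed scope has order $2^{\Omega(\nu)}$.*

*(b) For every $\delta\in(0,1/8)$ there are $\Delta$ and $c>0$ such that a list of $\Delta\nu$ independent uniform triples has the following property with probability tending to 1. Every lifting of order at most $2^{c\nu}$ gives a feasible relaxation for some 3-CNF formula whose scopes come from the list, and in which no assignment satisfies more than a fraction $7/8+\delta$ of the clauses.*

**Proof:** (a) Take $\alpha$ from Lemma 2 with $p=2$, and let $N=N(\alpha)$. Introduce a variable $o$ and the clause $\bar o$. For each of the $O(n)$ clauses $C=l_1\vee l_2\vee l_3$ occurring in copies of $F^{(2)}$, introduce a variable $e_C$ and the clauses

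$$l_1\vee l_2\vee e_C,\qquad\bar e_C\vee l_3\vee o_C,\qquad\text{where }o_C\in\{o,\bar o\}.$$

The scopes do not depend on the choices $o_C$. Let $\Psi_{s,b}$ take $o_C=o$ exactly for the clauses of $F^{(2)}_{s,b}$. This formula is unsatisfiable.

Extend $y$ to $\iota(y)$ by making $o$ false and setting $e_C=\neg(l_1\vee l_2)$. This map does not depend on $(s,b)$. If $Z$ has order less than $2^n$, Theorem 4 applied to $Z\circ\iota$, followed by Lemma 1, makes some $R(Z,\Psi_{s,b})$ feasible. The construction uses $O(n)$ variables, so we may take $n=\Theta(\nu)$.

(b) Fix an integer $\Delta_0\ge\delta^{-2}$. By Hoeffding's inequality and a union bound, the formula in Theorem 2 has value at most $7/8+\delta$ with probability tending to 1. Take the corresponding $\alpha$ and $N$, and put $n=\lfloor\nu/N\rfloor$ and $\Delta=4\Delta_0N^3$. Arrange $nN$ of the variables in blocks, and fix the values of the others.

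Call $s$ *hard* if the listed triples inside its selected variables support a formula of value at most $7/8+\delta$ with a pseudo-expectation of level $\alpha n$. For fixed $s$, at least $\Delta_0n$ triples lie inside these variables with probability tending to 1. The first $\Delta_0n$ of them are independent and uniform. Giving them random signs shows that $s$ is hard with probability tending to 1.

By Markov's inequality, for almost every list at least half of the selections are hard. For any lifting of order less than $2^n$, one of them also satisfies Theorem 4. Changing signs by $b$ preserves both the scopes and the value. ∎

Next we allow the lifting to depend on the whole formula. A *product function* has the form $\prod_i\phi_i(x_i)$, with arbitrary complex-valued $\phi_i$.

**Theorem 6.** *There are explicit unsatisfiable 3-CNF formulas $\Theta$, with $\nu$ variables and $O(\nu)$ clauses, having the following property. Let the real functions $f=(f_1,\dots,f_r)^\top$ be written as sums of product functions, with $t$ terms in total. If $R(ff^\top,\Theta)$ is infeasible, then $t=2^{\Omega(\nu)}$.*

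**Proof:** Start from $F^{(2)}$, with $N$ as in Theorem 5(a). Besides the *data* variables $y_{i,a}$, use *selectors* $\sigma_{i,a,b}$ for $b=\pm1$. Include the clause $\bigvee_{a,b}\sigma_{i,a,b}$ for each $i$. For each clause $C$ on $x_{i_1},x_{i_2},x_{i_3}$ and each choice of pairs $(a_j,b_j)$, include

$$\bar\sigma_{i_1,a_1,b_1}\vee\bar\sigma_{i_2,a_2,b_2}\vee\bar\sigma_{i_3,a_3,b_3}\vee C(b_1y_{i_1,a_1},b_2y_{i_2,a_2},b_3y_{i_3,a_3}).$$

A satisfying assignment would satisfy some copy, so none exists.

To obtain a 3-CNF formula, define the selector part and the data part of each clause separately, using new variables for binary disjunctions. Then replace the clause by the disjunction of its at most two parts. The resulting $\Theta$ has $O(n)$ variables and clauses, and each variable belongs to the selector side or to the data side.

Every product function factors across the two sides. Let $g(y)$ list the real and imaginary parts of the $t$ data factors, with auxiliary variables set by their definitions. If $2t<2^n$, Theorem 4 gives $(s,b)$ and a feasible $X$ for $R(gg^\top,F^{(2)}_{s,b})$.

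Extend $y$ to $\iota(y)$ by making exactly the selectors $\sigma_{i,s_i,b_i}$ true and following the definitions. The selector side is now constant, so $f(\iota(y))=Ag(y)$ for a constant real matrix $A$. Thus $AXA^\top$ is feasible for $R(ff^\top\circ\iota,F^{(2)}_{s,b})$. Under $\iota$, each clause of $\Theta$ is either always true or equivalent to a clause of this copy. By Lemma 1, $R(ff^\top,\Theta)$ is feasible. ∎

Finally, let $\Gamma$ be a finite set of relations on a finite domain $D$. An instance applies these relations to tuples of variables. An *$\ell$-strategy* is a nonempty family of assignments to at most $\ell$ variables such that:

- each member satisfies all constraints within its domain;
- the family is closed under restriction;
- each member with fewer than $\ell$ variables extends, within the family, to any further variable.

The language has *bounded width* if, for some $\ell$, every instance with an $\ell$-strategy is satisfiable. Horn-SAT and 2-SAT have bounded width, whereas 3-SAT, 3-XOR and 3-colourability do not.

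We use the theorem of Barto and Kozik [4], in the form given by primitive positive constructions [5]. If $\Gamma$ does not have bounded width, there is a prime $p$ with the following property. For every finite set of relations on $\mathbb Z_p$ defined by linear equations, there are an integer $d$, maps $g:\mathbb Z_p\to D^d$ and $h:D^d\to\mathbb Z_p$, and a formula $\varphi_E$ for each such relation $E$, satisfying

$$E(\xi_1,\dots,\xi_k)\Rightarrow\varphi_E(g(\xi_1),\dots,g(\xi_k)),\qquad\varphi_E(u_1,\dots,u_k)\Rightarrow E(h(u_1),\dots,h(u_k)).\tag{5}$$

Each $\varphi_E$ is an existentially quantified conjunction of $\Gamma$-constraints and equalities.

**Theorem 7.** *Let $r_\Gamma(\nu)$ be the least order of a lifting exact for all $\Gamma$-instances on $\nu$ variables. If $\Gamma$ has bounded width, then $r_\Gamma(\nu)\le\nu^{O(1)}$. Otherwise $r_\Gamma(\nu)=2^{\Theta(\nu)}$.*

**Proof:** Let $Z(y)$ be diagonal, listing the indicators of all assignments to at most $\ell$ variables. A feasible matrix gives consistent probability distributions on these assignments, and their supports form an $\ell$-strategy. Constant $\ell$ gives the first claim. Taking $\ell=\nu$ gives $r_\Gamma(\nu)\le(|D|+1)^\nu$ for every language.

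Suppose that $\Gamma$ does not have bounded width. Take $p$ as above, $\alpha$ from Lemma 2 and $N=N(\alpha)$. Apply (5) to the equations in $3(p-1)$ variables with coefficients $\pm1$.

Replace each $y_{i,a}$ by a $d$-tuple of $D$-valued variables. Within a tuple, identify positions on which $g$ has the same coordinate function. Across all tuples, identify positions on which $g$ is the same constant.

These identifications let us remove all equalities from $\varphi_E$. Those involving quantified variables are eliminated by substitution. For the others, note that arbitrary values of any two arguments of $E$ extend to a solution. By (5), an equality within a tuple therefore joins equal coordinate functions, and an equality between tuples joins equal constants. Both now hold identically.

Give each equation of $\mathcal E_p$ its own quantified variables. This uses $O(n)$ variables in total. Let $\Psi_{s,b}$ consist of the $\Gamma$-constraints for the equations in $F^{(p)}_{s,b}$. It is unsatisfiable, since $h$ would turn a solution into a solution of that copy over $\mathbb Z_p$.

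Define $\iota(y)$ by applying $g$ to each Boolean value, read in $\{0,1\}$. Choose witnesses for every equation of $\mathcal E_p$ that $y$ satisfies, and set all remaining variables arbitrarily. This map does not depend on $(s,b)$. Theorem 4 and Lemma 1 show that any lifting of order less than $2^n$ is feasible on some $\Psi_{s,b}$. Taking $n=\Theta(\nu)$ completes the proof. ∎

We close with two consequences in monotone complexity. The first concerns the matrices of Hrubeš [12]. The second concerns XOR-unsatisfiability, for which a weakly exponential bound appears in [10]. The largest explicit monotone circuit bound reported in [6] is $2^{m^{1/2-o(1)}}$ on $m$ inputs [7].

**Corollary 1.** *Let $p=2$, with $N$ as in Theorem 5(a), so that $|\mathcal E_2|=O(n)$.*

*(a) For every $\varepsilon\in(0,1]$, the matrix $\big(\sum_{E\in\Phi}v_E(y)-\varepsilon\big)_{\Phi,y}$, indexed by copies and assignments, has positive semidefinite rank at least $2^n-|\mathcal E_2|$.*

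*(b) Every monotone circuit of fan-in two deciding whether a subset of $\mathcal E_2$ is unsatisfiable has at least $2^n/3$ nodes.*

**Proof:** (a) Given a factorization $\operatorname{tr}(A_\Phi B_y)$ by positive semidefinite matrices, use $Z(y)=B_y\oplus\operatorname{diag}(v_E(y))_E$. The upper block $X$ of a feasible matrix for $\Phi$ would satisfy $\operatorname{tr}(A_\Phi X)=-\varepsilon$, which is impossible. Apply Theorem 4.

(b) Evaluate the circuit on the set of equations satisfied by $y$. Let the diagonal of $Z(y)$ list the node values, the slacks $g-g_1$ and $g-g_2$ at OR gates, and the slack $1+g-g_1-g_2$ at AND gates. In a feasible matrix for a copy $\Phi$, the output has value 0 and the inputs in $\Phi$ have value 1. By induction, every node true on $\Phi$ has value at least 1, which is a contradiction. Apply Theorem 4. ∎

## 7. Concluding Remarks and Future Research

Theorems 1 and 4 together show how much the success of partial liftings depends on knowing the instance. Each copy of $F^{(2)}$ is refuted by a lifting of linear order built for that copy. Once each edge variable has a large constant number of possible names, a lifting that works for all copies needs exponential order.

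The constants in our exponents are very small, so the results say nothing about instances of practical size. The method also requires pseudo-expectations of linear level. An exact reduction at every level would compare general liftings with the Lasserre hierarchy in the polynomial range.

In Theorem 5(b), the hard formula is chosen after the lifting and uses only some of the scopes. It remains open whether every subexponential lifting built from a random list of scopes fails when all the scopes are used with random signs.
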